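# Learning a Simplex in Polynomial Time Under Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns a $d$-dimensional simplex from uniformly distributed points after an adversary has replaced an $\epsilon$-fraction of them. For every $\epsilon$ below an absolute constant, it runs in polynomial time, uses $\widetilde O(d^2/\epsilon)$ points, and returns a simplex within total variation distance $O(\epsilon)$ of the true one. No condition is placed on the shape of the simplex. The error is optimal up to a constant factor. Up to logarithms, the number of points matches the bound known for maximum likelihood on uncorrupted data. Earlier guarantees for polynomial-time algorithms required the fraction of outliers to vanish as $d$ grows. We also obtain a proper agnostic learning algorithm for simplices with a constant approximation factor.

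## 1 Introduction

This paper studies the recovery of a simplex from a sample that contains outliers. Let $K\subset\mathbb R^d$ be the convex hull of $d+1$ affinely independent vectors, and let $U_K$ be the uniform distribution on $K$. A point drawn from $U_K$ is a random mixture of the vertices, so estimating $K$ is a basic model of unmixing.

Frieze, Jerrum and Kannan [7] asked whether $K$ can be learned in polynomial time. Anderson, Goyal and Rademacher [1] showed that it can when the sample is clean. We consider the same question in the strong contamination model of robust statistics [5].

**Problem 1.** Points $x_1^\circ,\dots,x_N^\circ$ are drawn independently from $U_K$. An adversary inspects them and replaces at most $\epsilon N$ of them by arbitrary points. Given the resulting points $x_1,\dots,x_N$, find a simplex $\widehat K$ for which the total variation distance $d_{\rm TV}(U_K,U_{\widehat K})$ is small.

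We ask for two properties. An algorithm is *efficient* if its running time and sample size are polynomial. It is *robust* if its error is $O(\epsilon)$, with a constant that depends on neither $d$ nor $K$. Jia, Kothari and Vempala [8] achieved both for affine images of the cube. To our knowledge, it has been open whether an efficient algorithm for simplices can achieve any error bound that tends to zero with $\epsilon$ uniformly in $d$.

The difficulty is that the errors of the facets add up. Dilating $K$ about its centroid by $1+\epsilon$ changes each standardized directional moment of fixed order by $O(\epsilon)$, but it multiplies the volume by $(1+\epsilon)^d$. Locating every facet to accuracy $\epsilon$ is therefore insufficient. The *sum* of the $d+1$ errors must be $O(\epsilon)$, even though the adversary can displace any single facet by about $\epsilon$.

Theorem 1 shows that there is an efficient and robust algorithm, and that $O(d^2\epsilon^{-1}\log^5(d/\epsilon))$ points suffice. Corollary 1 removes the need to know the level of corruption.

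Section 2 outlines the algorithm and compares it with earlier work. Section 3 states the probabilistic tools. Section 4 contains the algorithm and its analysis. Section 5 treats an unknown level of corruption, and Section 6 lists remaining questions.

### 1.1 Notation and Symbols

Put $n=d+1$ and $\ell=\log N$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for a unit coordinate vector, and $e$ for the vector of ones. Vertical concatenation is written $(a;b)$. The number $[t]_r$ is $t$ clipped to $[-r,r]$; it satisfies $|t-[t]_r|\le t^2/r$.

For a symmetric 3-tensor $T$, let $T(v)$ be the matrix obtained by contracting one index with $v$, and put $\|T\|=\max_{\|v\|=1}\|T(v)\|_F$.

All constants in $O(\cdot)$ are absolute. Running times refer to real arithmetic, with eigendecompositions and Gaussian and gamma sampling available.

## 2 Outline of the Algorithm and Comparison with Existing Algorithms

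### 2.1 Preliminaries

Throughout the analysis we make the following assumption. The small constant $\epsilon_0$ and the large constant $C$ are fixed after all other constants.

**Assumption 1.** $0<\epsilon\le\epsilon_0$ and $N\ge Cn^2\ell^5/\epsilon$.

We use a reduction from [1]. Let $A$ be the invertible matrix with columns $(v_i;1)$, where $v_1,\dots,v_n$ are the vertices of $K$. If $x\sim U_K$ and $g\sim{\rm Gamma}(n,1)$ are independent, then
$$y=g\,(x;1)=As,$$
where $s_1,\dots,s_n$ are independent standard exponential variables. The facets of $K$ correspond to the hyperplanes $s_i=0$.

The vector $\xi=s-e$ has mean zero and identity covariance, with $\mathbb E\xi_i^3=2$ and $\mathbb E\xi_i^4=9$. For a symmetric matrix $M$, put $q_M=\xi^\top M\xi-\operatorname{tr}M$. Expanding the products gives
$$\mathbb E\langle v,\xi\rangle^4\le9\|v\|^4,\qquad \mathbb Eq_M^2\le8\|M\|_F^2,\qquad \mathbb E[\langle v,\xi\rangle q_M]=2\sum_iv_iM_{ii}. \tag{1}$$

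### 2.2 Outline of the Algorithm

The algorithm first rounds the data. It finds an affine map $z=z(y)$ that is close to a rotation of $\xi$. Each facet then has an equation $1+\langle b_i^*,z\rangle=0$, and the third moments give every $b_i^*$ to a small constant accuracy.

Next it refines the estimates $b_i$. The slab $|1+\langle b_i,z\rangle|\le\tau$ has probability $O(\tau)$. When $b_i-b_i^*$ is small compared with $\tau$, the integral of $z$ over the slab is close to $-\tau b_i-(b_i-b_i^*)$. This reveals the error of $b_i$. To spoil the measurement, the adversary needs mass of order $\tau$ in the slab.

One outlier may lie in the slabs of many facets. We therefore reweight the data so that slabs of different facets overlap little more than independent events would. Choose one slab for each facet, and let $\Delta$ be the sum of their widths $\tau$. The number of chosen slabs containing a point then has second moment $O(\Delta+\Delta^2)$. By the Cauchy–Schwarz inequality, outliers contribute $O(\sqrt{\epsilon(\Delta+\Delta^2)})$ to all these slabs together. They can spoil all of them only if $\Delta=O(\epsilon)$.

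The appropriate width differs between facets and is unknown. We examine all dyadic widths and use the largest one that shows a discrepancy.

### 2.3 Related Work

The existing methods fall into four groups.

- **Moments of clean samples.** The algorithm of [1] uses third moments and takes polynomial time. It has no guarantee for a constant fraction of outliers.
- **Volume minimization.** Najafi et al. [13] showed that the smallest enclosing simplex has error $\epsilon$ with $\widetilde O(d^2/\epsilon)$ clean points. Computing that simplex is NP-hard in general [14], and tractable surrogates are studied in [11, 13]. Related work treats additive Gaussian noise [15] and small bounded perturbations of every point [2].
- **General robust estimators.** Minimum-distance estimation [18] has error $O(\epsilon)$, but no efficient implementation for simplices is known. Kothari and Steurer [9] gave an efficient robust algorithm for independent component analysis, to which the reduction above leads. It recovers each component with error $\epsilon^{\Omega(1)}$.
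- **Robust learning of cubes.** The closest work is [8]. It learns an affine image of the cube to total variation distance $O(\epsilon)$ with polynomial time and sample size.

We owe three ideas to [8]: starting from a moment estimate, correcting facets with averages of points near the boundary, and bounding pairwise overlaps to limit the reuse of outliers. Our contributions are a single convex program that controls all facets at all widths, a bound on the summed error of its solutions, and an analysis that needs only $\widetilde O(d^2/\epsilon)$ points.

We also use established techniques. The rounding step is a filter in the sense of [5]. Lemma 2 follows the truncation and minimax argument of [6], and Lemma 4 uses the random contractions of [12, 16]. The choice of width is in the spirit of Lepskii's method [10].

### 2.4 Comparison with Existing Algorithms

Converting the componentwise error of [9] into total variation distance loses a factor polynomial in $d$. The resulting bound is informative only for $\epsilon\le d^{-\Omega(1)}$. Theorem 1 allows a constant $\epsilon$. Its sample size is within logarithmic factors of the bound in [13], which concerns clean data and an estimator not known to be efficiently computable.

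The order of the error cannot be improved. Let $K'\subset K$ be a simplex with volume $(1-\epsilon/2)\operatorname{vol}K$. With high probability, the adversary can turn a sample from $U_K$ into a sample from $U_{K'}$ by redrawing the points outside $K'$. No output is at distance less than $\epsilon/4$ from both distributions.

## 3 Review of Concentration Inequalities

We use four published results. The symbol $P_N$ denotes the empirical measure of $N$ independent draws from a distribution $P$.

**Fact 1** ([17, Theorems 5.1.1 and 6.1.1]). Let $X_1,\dots,X_N$ be i.i.d. positive semidefinite $D\times D$ matrices with average $\bar X$. Suppose that $\|X_j\|\le\Lambda$ and $\|\mathbb EX_j\|\le\beta$, where $\beta\ge1$. Then, for $0<t\le1$,
$$\mathbb E\|\bar X\|\le2\beta+\frac{\Lambda\log D}{N},\qquad \Pr(\|\bar X-\mathbb E\bar X\|\ge t)\le2D\exp\Big(-\frac{Nt^2}{3\beta\Lambda}\Big).$$

**Fact 2** ([17, Theorem 4.1.1]). For symmetric $n\times n$ matrices $M_k$ and independent standard Gaussians $g_k$,
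$$\mathbb E\Big\|\sum_kg_kM_k\Big\|\le\Big(2\Big\|\sum_kM_k^2\Big\|\log2n\Big)^{1/2}.$$

**Fact 3** ([4, Theorem 6.12]). Let $Z=\sup_\phi\sum_j\phi(X_j)$, where the $X_j$ are independent and the functions $\phi$ take values in $[0,1]$. Such a $Z$ is self-bounding, and
$$\Pr(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2\mathbb EZ+2t/3}\Big).$$

**Fact 4** ([3, Theorem 5.1]). Suppose that a class of sets induces at most $S$ subsets on any $2N$ points. With probability at least $1-8S\exp(-\epsilon N/4)$, every set $H$ in the class satisfies
$$|P_N(H)-P(H)|\le\sqrt{\epsilon P(H)}+\epsilon .$$

## 4 Description and Analysis of the Algorithm

The algorithm uses absolute constants $C_0,B,\gamma,\tau_0$, which are fixed in the analysis. The set of widths is
$$\mathcal T=\{2^{-k}\tau_0:\ k=0,1,\dots,\ \ 2^{-k}\tau_0\ge\epsilon/n\}.$$
For affine functions $f=(f_1,\dots,f_n)$ on $\mathbb R^n$, define the slabs $R_{i\tau}=\{|f_i|\le\tau\}$. A measure $\nu$ is *$B$-regular for $f$* if, for all $i\ne k$ and $\tau,\tau'\in\mathcal T$,
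$$\int_{R_{i\tau}}(1;z)(1;z)^\top d\nu(z)\preceq B\tau I,\qquad \nu(R_{i\tau}\cap R_{k\tau'})\le B\Big(\tau\tau'+\frac{\epsilon}{n^2}\Big). \tag{2}$$

Given points $z_1,\dots,z_N$ and vectors $b=(b_1,\dots,b_n)$, we consider the following semidefinite feasibility problem.

> $\mathbb Q(b)$: Find $w\in[0,1]^N$ with $\sum_jw_j\ge(1-2\epsilon)N$ such that the measure with mass $w_j/N$ at $z_j$ is $B$-regular for the functions $f_i(z)=1+\langle b_i,z\rangle$.

**Algorithm 1 (Slab refinement for Problem 1).**

**Input:** $x_1,\dots,x_N$ and $\epsilon$. **Output:** $\widehat K$.

1. Draw independent $g_j\sim{\rm Gamma}(n,1)$. Put $y_j=g_j(x_j;1)$ and $w_j=1$.
2. Let $\bar y$ and $\Sigma$ be the $w$-weighted mean and covariance of the $y_j$. Put $z(y)=\Sigma^{-1/2}(y-\bar y)$ and $z_j=z(y_j)$. Find the symmetric $M$ with $\|M\|_F=1$ that maximizes the weighted mean $\lambda$ of
$$r_j=(z_j^\top Mz_j-\operatorname{tr}M)^2.$$
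If $\lambda>C_0$, multiply each $w_j$ by $1-r_j/\max\{r_k:w_k>0\}$ and repeat this step. Otherwise, fix the map $z$.
3. Let $T$ be half the weighted mean of $z_j^{\otimes3}$. Compute $b_1,\dots,b_n$ from $T$ by Lemma 4.
4. Repeat the following round $\lceil\log_3(n/\epsilon)\rceil$ times. Let $w$ solve $\mathbb Q(b)$. For all $i$ and $\tau\in\mathcal T$, put
$$\hat\mu_{i\tau}=\frac1N\sum_{j:\,z_j\in R_{i\tau}}w_jz_j,\qquad \hat u_{i\tau}=-\hat\mu_{i\tau}-\tau b_i.$$
For each $i$, take the largest $\tau$ with $\|\hat u_{i\tau}\|\ge\gamma\tau$ and replace $b_i$ by $b_i-\hat u_{i\tau}$. If there is no such $\tau$, keep $b_i$.
5. Return $\widehat K=\{x:\ 1+\langle b_i,z(n(x;1))\rangle\ge0\text{ for all }i\}$.

If a step cannot be carried out, or if $\widehat K$ is not a simplex, the algorithm returns an arbitrary simplex.

### 4.1 Properties of the Clean Sample

Put $\xi_j^\circ=A^{-1}g_j(x_j^\circ;1)-e$. These are independent copies of $\xi$, and from now on $P_N$ is their empirical measure. The adversary can influence which slabs the algorithm examines, so we need properties that hold for all slabs at once.

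We call $f$ *admissible* if $f_i(\xi)=\alpha_i+\langle\beta_i,\xi\rangle$ with $\|(\alpha_i;\beta_i)-(1;e_i)\|\le1/4$ for every $i$.

**Lemma 1.** Let $f$ be admissible, $i\ne k$, and $0<\tau,\tau'\le1$. Then
$$\big\|\mathbb E[1_{R_{i\tau}}(1;\xi)(1;\xi)^\top]\big\|=O(\tau),\qquad \Pr(R_{i\tau}\cap R_{k\tau'})\le8\tau\tau'.$$

*Proof.* Condition on all coordinates except $\xi_i$. The slab confines $\xi_i$, whose density is at most 1, to an interval of length at most $8\tau/3$. On that interval, $|\xi_i|=O(1+|\sum_{k\ne i}\beta_{ik}\xi_k|)$. Hence, for a unit vector $v$, the value of $\langle v,(1;\xi)\rangle^2$ on the slab is bounded by a function of the other coordinates that has mean $O(1)$. This proves the first bound.

Now condition on all coordinates except $\xi_i$ and $\xi_k$. The two slabs confine this pair to a parallelogram. Its defining $2\times2$ matrix has determinant at least $9/16-1/16=1/2$, so its area is at most $8\tau\tau'$. ∎

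The next lemma shows that discarding a few points makes a bound in expectation hold with very high probability.

**Lemma 2.** Let $X_1,\dots,X_N$ be independent positive semidefinite matrices with $\mathbb E\|\bar X\|\le\beta$. With probability at least $1-\exp(-3\epsilon N/16)$, there is $w\in[0,1]^N$ such that
$$\sum_jw_j\ge(1-\epsilon)N,\qquad \frac1N\sum_jw_jX_j\preceq2\beta I.$$

*Proof.* Let $Q$ range over positive semidefinite matrices of trace one, and put
$$Z=\sup_Q\sum_j\min\Big\{1,\frac{\epsilon\operatorname{tr}(QX_j)}{2\beta}\Big\}.$$
Then $\mathbb EZ\le\epsilon N/2$. By Fact 3, $Z\le\epsilon N$ with the stated probability.

On this event, fix $Q$. At most $\epsilon N$ terms of the sum equal 1. Give those indices weight zero and the others weight one. Then $\sum_jw_j\operatorname{tr}(QX_j)\le2\beta N$. This expression is bilinear in $(w,Q)$, and both range over compact convex sets. The minimax theorem gives one $w$ that works for every $Q$. ∎

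**Proposition 1.** There is an absolute constant $B_0$ such that the law of $\xi$ is $B_0$-regular for every admissible $f$, and the following hold with probability at least $1-4N^{-2}$.

- **1-a)** The vector $\Psi=(1;\xi;\operatorname{vec}(\xi\xi^\top-I))$ satisfies $\|P_N\Psi\Psi^\top-\mathbb E\Psi\Psi^\top\|\le2\sqrt\epsilon$.
- **1-b)** For every admissible $f$, there is $w\in[0,1]^N$ with $\sum_jw_j\ge(1-\epsilon)N$ such that the measure with mass $w_j/N$ at $\xi_j^\circ$ is $B_0$-regular for $f$.
- **1-c)** Let $G=\sum_{i=1}^n1_{\{|f_i|\le1\}}[h_i]_r$, where $f_i,h_i$ are any affine functions and $r>0$. For every such $G$ and every $m>0$,
$$\big|P_N[G]_m-\mathbb E[G]_m\big|\le\sqrt{2\epsilon m\,\mathbb E|G|}+2\epsilon m.$$

*Proof.* The regularity of the law of $\xi$ is Lemma 1. Let $\Omega=\{\max_is_i\le4\ell\}$. Its complement has probability at most $nN^{-4}$, so all clean points lie in $\Omega$ with probability at least $1-N^{-2}$.

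1-a) By (1), $\|\mathbb E\Psi\Psi^\top\|=O(1)$. On $\Omega$ we have $\|\Psi\|^2=O(n^2\ell^4)$. Apply Fact 1 to $1_\Omega\Psi\Psi^\top$ with $t=\sqrt\epsilon$. By Assumption 1, the failure probability is at most $N^{-2}$. The factor $1_\Omega$ changes the expectation by at most $(nN^{-4}\,\mathbb E\|\Psi\|^4)^{1/2}=O(n^{5/2}N^{-2})\le\sqrt\epsilon$.

1-b) Take an $N^{-2}$-net of the admissible coefficient vectors of each $f_i$. This gives $N^{O(n^2)}$ admissible tuples. On $\Omega$, replacing $f_i$ by its nearest net point changes its value by at most $1/N\le\epsilon/n$. It is therefore enough to prove (2) for the net tuples, with each slab doubled in width.

Fix a net tuple. Let $X(\xi)$ be $1_\Omega$ times the block diagonal matrix whose blocks are
$$\frac{1_{R_{i,2\tau}}(1;\xi)(1;\xi)^\top}{\tau}\qquad\text{and}\qquad\frac{1_{R_{i,2\tau}\cap R_{k,2\tau'}}}{\tau\tau'+\epsilon/n^2},$$
for all $i\ne k$ and $\tau,\tau'\in\mathcal T$. Its dimension is at most $N$, and $\|X\|=O(n^2\ell^2/\epsilon)$. Lemma 1 gives $\|\mathbb EX\|=O(1)$. Thus $\mathbb E\|\bar X\|=O(1)$ by Fact 1, and Lemma 2 supplies the weights. The total failure probability over the net is $N^{O(n^2)}\exp(-3\epsilon N/16)\le N^{-2}$.

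1-c) We count the subsets that the sets $\{G>t\}$ induce on $2N$ points. By scaling, we may take $r=1$. For each of the $2n$ affine functions, record at each point whether its value is below $-1$, in $[-1,1]$, or above $1$. There are $N^{O(n^2)}$ possible records. Given a record, the value of $G-t$ at each point is affine in $t$ and the coefficients of the $h_i$. These are $O(n^2)$ parameters, so there are $N^{O(n^2)}$ sign patterns.

Fact 4 therefore applies with failure probability at most $N^{-2}$. Now write
$$[G]_m=\int_0^m\big(1_{\{G>t\}}-1_{\{-G>t\}}\big)\,dt.$$
The deviation is at most $\int_0^m(\sqrt{2\epsilon\Pr(|G|>t)}+2\epsilon)\,dt$. The Cauchy–Schwarz inequality finishes the proof. ∎

We assume from now on that these properties hold and that all clean points lie in $\Omega$. We set $B=8B_0$. The symbol $\mathbb E$ always refers to a fresh copy of $\xi$, with all data-dependent quantities held fixed.

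### 4.2 Rounding and Initial Facets

**Lemma 3.** For a suitable constant $C_0$, Step 2 stops after at most $N$ passes. Its final map has the form $z=L\xi+c$, and there is an orthogonal matrix $U$ with
$$\|L-U\|+\|c\|=O(\sqrt\epsilon),\qquad \Big\|T-\sum_i(Ue_i)^{\otimes3}\Big\|=O(\epsilon^{1/4}).$$

*Proof.* Below, $v$ is a unit vector and $M$ is symmetric with $\|M\|_F=1$. We maintain the invariant that the unreplaced points have lost no more weight in total than the replaced points.

Under the invariant, the unreplaced points keep weight at least $(1-2\epsilon)N$. Write the weighted mean as $E_w=(1-\alpha)E_g+\alpha E_b$, where $E_g$ and $E_b$ are the weighted means over the unreplaced and replaced points. Then $\alpha\le2\epsilon$.

Proposition 1-a and (1) give $P_Nq_M^2=O(1)$, and hence $P_N\langle v,\xi\rangle^4=O(1)$. By Cauchy–Schwarz, deleting mass $2\epsilon$ changes the means of $\langle v,\xi\rangle$ and $\langle v,\xi\rangle^2$ by $O(\sqrt\epsilon)$. It changes the mean of $\langle v,\xi\rangle q_M$ by $O(\epsilon^{1/4})$. Therefore
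$$\begin{gathered}\|E_g\xi\|+\|E_g\xi\xi^\top-I\|=O(\sqrt\epsilon),\qquad E_gq_M^2=O(1),\\ \operatorname{Cov}_g(\langle v,\xi\rangle,q_M)=2\sum_iv_iM_{ii}+O(\epsilon^{1/4}).\end{gathered} \tag{3}$$
In particular, $\Sigma$ is invertible. Since $(1-\alpha)E_gzz^\top\preceq E_wzz^\top=I$, the first bound in (3) gives $\|L\|\le2$ and $\|c\|\le2$.

Put $p=z^\top Mz-\operatorname{tr}M$, so that $E_wp=0$. Up to an additive constant, $p$ equals $q_{L^\top ML}+2\langle L^\top Mc,\xi\rangle$. Thus $\operatorname{Var}_gp\le C_0/4$ for a suitable $C_0$. Moreover,
$$(1-\alpha)^2(E_gp)^2=\alpha^2(E_bp)^2\le\alpha E_wp^2.$$
If $\lambda=E_wp^2>C_0$, it follows that
$$(1-\alpha)E_gp^2\le\frac{C_0}4+\frac{\alpha\lambda}{1-\alpha}\le\frac\lambda2.$$
The update removes weight in proportion to $w_jp(z_j)^2$, so it preserves the invariant. Each update sets a positive weight to zero, which bounds the number of passes.

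At termination, $E_wp^2\le C_0$ for every $M$. Taking $M=vv^\top$ gives $E_w\langle v,z\rangle^4=O(1)$. By Cauchy–Schwarz,
$$\alpha E_b|\langle v,z\rangle|+\alpha E_b\langle v,z\rangle^2=O(\sqrt\epsilon),\qquad \alpha E_b|\langle v,z\rangle p|=O(\epsilon^{1/4}).$$
Hence $\|E_gz\|+\|E_gzz^\top-I\|=O(\sqrt\epsilon)$. Comparing with (3) gives $\|c\|+\|LL^\top-I\|=O(\sqrt\epsilon)$. We take $U$ to be the orthogonal polar factor of $L$.

Finally, $E_wz=0$, so the last display and (3) give
$$\begin{aligned}2\operatorname{tr}(T(v)M)=E_w[\langle v,z\rangle p]&=\operatorname{Cov}_g(\langle v,z\rangle,p)+O(\epsilon^{1/4})\\&=2\sum_i(L^\top v)_i(L^\top ML)_{ii}+O(\epsilon^{1/4}).\end{aligned}$$
Replacing $L$ by $U$ changes the sum by $O(\sqrt\epsilon)$. ∎

**Lemma 4.** For every constant $0<\kappa\le1/10$, there are a constant $\eta>0$ and a randomized algorithm with running time $n^{O(1)}\ell$ that do the following. Given a symmetric tensor with $\|T-\sum_io_i^{\otimes3}\|\le\eta$ for an orthonormal basis $o_1,\dots,o_n$, the algorithm returns, with probability at least $1-N^{-2}$, unit vectors that satisfy $\|b_i-o_i\|\le\kappa$ after relabeling.

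*Proof.* In one trial, draw a standard Gaussian vector $g$ and compute a unit eigenvector for the largest eigenvalue of $T(g)$. For each of its two signs $u$, accept $u$ if $u^\top T(u)u\ge1-\kappa^2/4$.

Let $\eta\le\kappa^2/8$. An accepted vector satisfies
$$\max_i\langle u,o_i\rangle\ge\sum_i\langle u,o_i\rangle^3\ge1-\kappa^2/2,$$
so it is within $\kappa$ of some $o_i$. Conversely, every unit vector within $\kappa^2/24$ of some $o_i$ is accepted, because the sum of cubes is 3-Lipschitz on the unit ball.

Fix $i$, and write $g=to_i+g'$ with $g'\perp o_i$. For a unit vector $x$, symmetry gives $x^\top\sum_kT(o_k)^2x=\|T(x)\|_F^2\le4$. By Fact 2 and Markov's inequality, $\|T(g')\|\le6\sqrt{\log2n}$ with probability at least $1/2$. Independently, $t\ge6\eta^{-1}\sqrt{\log2n}$ with probability $n^{-O(1/\eta^2)}$.

When both events occur, $\|T(g)/t-o_io_i^\top\|\le2\eta$. The eigenvector is then within $O(\eta)$ of $\pm o_i$, and one of its signs is accepted if $\eta$ is a small enough constant. After $n^{O(1)}\ell$ trials, this has happened for every $i$ with the stated probability. Return a maximal set of accepted vectors at pairwise distance greater than $1/2$. ∎

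Steps 4 and 5 commute with rotations of $z$, so we take $U=I$ in the rest of the analysis. Put
$$\kappa_i=1-e_i^\top L^{-1}c,\qquad b_i^*=\kappa_i^{-1}L^{-\top}e_i.$$
Then
$$s_i=\kappa_i(1+\langle b_i^*,z\rangle),\qquad |\kappa_i-1|+\|b_i^*-e_i\|=O(\sqrt\epsilon). \tag{4}$$

### 4.3 Refinement of the Facets

Write $u_i=b_i-b_i^*$ and $\delta_i=\|u_i\|$. Let $R_{i\tau}$ now be the slabs of the functions $1+\langle b_i,z\rangle$, and put $\mu_{i\tau}=\mathbb E[z1_{R_{i\tau}}]$. We first show that this vector reveals $u_i$.

**Lemma 5.** There is an absolute constant $C_1\ge1$ such that, whenever $\delta_i\le\tau\le1/4$,
$$\|\mu_{i\tau}+\tau b_i+u_i\|\le C_1\big(\sqrt\epsilon\,\tau+\tau^2+\delta_i^2/\tau\big).$$

*Proof.* Abbreviate $R=R_{i\tau}$ and $\delta=\delta_i$, and let $\omega=\sqrt\epsilon\,\tau+\tau^2+\delta^2/\tau$. By (4),
$$\kappa_i(1+\langle b_i,z\rangle)=s_i+a_0+\langle a,\xi\rangle,\qquad a=\kappa_iL^\top u_i,\quad a_0=\kappa_i\langle u_i,c\rangle. \tag{5}$$
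Here $\|a-u_i\|+|a_0|=O(\sqrt\epsilon\,\delta)$. Thus $R=\{|s_i+H|\le t\}$, where
$$H=\frac{a_0-a_i+\sum_{k\ne i}a_k\xi_k}{1+a_i},\qquad t=\frac{\kappa_i\tau}{1+a_i}.$$
We have $t=\tau+O(\omega)$ and $\tau/2\le t\le2\tau$. The variable $H$ is independent of $s_i$, and $\mathbb EH^4=O(\delta^4)$ by (1).

Condition on all coordinates except $s_i$. If $|H|\le t$, the probability of $R$ is $1-\exp(-(t-H))$. In every case it is at most $2t$. Hence it equals $t-H+\rho$, where
$$|\rho|\le2t^2+4H^2/t,\qquad\text{so that}\qquad(\mathbb E\rho^2)^{1/2}=O(\omega).$$

For $k\ne i$, this gives
$$\mathbb E[\xi_k1_R]=-\frac{a_k}{1+a_i}+\mathbb E[\xi_k\rho].$$
By Bessel's inequality, the last terms form a vector of norm $O(\omega)$. For the remaining coordinate, $\mathbb E[s_i1_R]\le\mathbb E[2t(t+|H|)]=O(\tau^2)$, and so
$$\mathbb E[\xi_i1_R]=\mathbb E[s_i1_R]-\Pr(R)=-t+\mathbb EH+O(\omega)=-\tau-a_i+O(\omega).$$
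Together these show that $\|\mathbb E[\xi1_R]+\tau e_i+u_i\|=O(\omega)$. Replacing $\xi$ by $z=L\xi+c$ costs $O(\sqrt\epsilon\,\tau)$. Replacing $\tau e_i$ by $\tau b_i$ costs $O(\sqrt\epsilon\,\tau+\tau^2)$. ∎

We now fix
$$\gamma=\frac1{200C_1},\qquad \tau_0=\frac{\gamma}{20C_1},\qquad \delta_0=4\gamma\tau_0,$$
and use $\kappa=\delta_0/2$ in Lemma 4. We call $b$ *close* if $\delta_i\le\delta_0$ for all $i$. By Lemmas 3 and 4 and (4), the output of Step 3 is close with probability at least $1-N^{-2}$.

The next lemma is the central estimate. It charges the corruption once for all facets together.

**Lemma 6.** Suppose that $b$ is close.

- **6-a)** $\mathbb Q(b)$ is feasible, even with $B/2$ in place of $B$.
- **6-b)** For every solution $w$ and every choice of widths $\sigma_1,\dots,\sigma_n\in\mathcal T$,
$$\sum_i\|\hat\mu_{i\sigma_i}-\mu_{i\sigma_i}\|\le\frac{\gamma}{20}\sum_i\sigma_i+O(\epsilon).$$

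*Proof.* 6-a) As functions of $\xi$, the $1+\langle b_i,z\rangle$ are admissible. The linear map $(1;\xi)\mapsto(1;z)$ has norm at most 2, so it sends $B_0$-regular measures to $4B_0$-regular measures. Take the weights of Proposition 1-b, and set the weights of the replaced points to zero. The same argument shows that the law of $z$ is $B$-regular.

6-b) Put $R_i=R_{i\sigma_i}$ and $\Delta=\sum_i\sigma_i$, so that $\Delta\ge\epsilon$. Let $\nu_w$ be the measure with mass $w_j/N$ at $z_j$. For suitable unit vectors $\theta_i$, the left side equals
$$\int F\,d\nu_w-\mathbb EF,\qquad F=\sum_i1_{R_i}\langle\theta_i,z\rangle.$$
We clip $F$ twice. Put
$$r=\frac{280B}{\gamma},\qquad m=r^3(1+\Delta),\qquad G=\sum_i1_{R_i}[\langle\theta_i,z\rangle]_r.$$

Let $\nu$ be either $\nu_w$ or the law of $z$. The first condition in (2) gives
$$\int|F-G|\,d\nu\le\frac{B\Delta}r,\qquad\int|G|\,d\nu\le rB\Delta.$$
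The two conditions together give
$$\int\Big(\sum_i1_{R_i}\Big)^2d\nu\le B(\Delta+\Delta^2+\epsilon)\le2B\Delta(1+\Delta).$$
Since $|G|\le r\sum_i1_{R_i}$, we obtain
$$\int|G-[G]_m|\,d\nu\le\frac1m\int G^2d\nu\le\frac{2B\Delta}r.$$
Replacing $F$ by $[G]_m$ under both measures therefore costs at most $6B\Delta/r$.

The function $[G]_m$ is bounded by $m$. Raising all weights to one changes its integral by at most $2\epsilon m$. Restoring the replaced points changes it by at most another $2\epsilon m$ and yields $P_N[G]_m$. By Proposition 1-c,
$$\big|P_N[G]_m-\mathbb E[G]_m\big|\le\sqrt{2\epsilon m\,rB\Delta}+2\epsilon m\le\frac{B\Delta}r+(r^2+2)\epsilon m.$$
The total is at most
$$\frac{7B\Delta}{r}+(r^2+6)r^3\epsilon(1+\Delta).$$
The first term equals $\gamma\Delta/40$. If $\epsilon_0$ is small enough, the second is at most $\gamma\Delta/40+O(\epsilon)$. ∎

**Proposition 2.** Suppose that $b$ is close, and let $\delta_i'$ be the errors after one round of Step 4. Then the new vectors are close, and
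$$\sum_i\delta_i'\le\frac13\sum_i\delta_i+O(\epsilon).$$

*Proof.* Let $\sigma_i$ be the largest $\tau\in\mathcal T$ with $\|\hat\mu_{i\tau}-\mu_{i\tau}\|>\gamma\tau/10$. If there is none, let $\sigma_i=\min\mathcal T$, which is less than $2\epsilon/n$. Lemma 6-b gives
$$\frac\gamma{10}\Big(\sum_i\sigma_i-2\epsilon\Big)\le\frac\gamma{20}\sum_i\sigma_i+O(\epsilon),\qquad\text{and hence}\qquad\sum_i\sigma_i=O(\epsilon). \tag{6}$$

Fix $i$. Call $\tau\in\mathcal T$ *reliable* if $\tau>\sigma_i$ and $\delta_i\le4\gamma\tau$. Take $\epsilon_0$ so small that $C_1\sqrt{\epsilon_0}\le0.02\gamma$. For a reliable $\tau$, Lemma 5 and the definition of $\sigma_i$ give
$$\|\hat u_{i\tau}-u_i\|\le(0.02+0.05+0.08+0.1)\gamma\tau=\gamma\tau/4. \tag{7}$$

Suppose first that the algorithm selects a reliable $\tau$. Since $\|\hat u_{i\tau}\|\ge\gamma\tau$, (7) gives $\delta_i\ge3\gamma\tau/4$. Therefore $\delta_i'\le\gamma\tau/4\le\delta_i/3$.

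We claim that this case occurs whenever $\delta_i>4\gamma\sigma_i$. Since $\delta_i\le4\gamma\tau_0$, there is then a width $\tau^*>\sigma_i$ with $2\gamma\tau^*<\delta_i\le4\gamma\tau^*$. It is reliable, and $\|\hat u_{i\tau^*}\|\ge\gamma\tau^*$ by (7). The selected width is therefore at least $\tau^*$, so it is reliable too.

In the remaining case, $\delta_i\le4\gamma\sigma_i$, and every width above $\sigma_i$ is reliable. The algorithm thus selects either no width or a width $\tau\le\sigma_i$. By (2), $\|\hat\mu_{i\tau}\|\le B\tau$, so $\|\hat u_{i\tau}\|\le(B+2)\tau$.

In all cases,
$$\delta_i'\le\max\{\delta_i/3,\ (B+3)\sigma_i\}.$$
Both assertions now follow from (6), provided that $\epsilon_0$ is small enough. ∎

### 4.4 Robustness for a Corrupted Sample

It remains to pass from facet errors to total variation distance. Let $\zeta$ denote barycentric coordinates with respect to $K$. Let $V$ be the matrix of vertices of $K$, and let $V_0$ be $V$ with the centroid subtracted from each column.

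**Lemma 7.** Let $E$ be an $n\times n$ matrix with rows $E_i$, and suppose that
$$D=\sum_i\big(\|E_i\|+|\langle E_i,e\rangle|\big)\le1/10.$$
Then $\widehat K=\{V\zeta:\ e^\top\zeta=1,\ (I+E)\zeta\ge0\}$ is a simplex, and $d_{\rm TV}(U_K,U_{\widehat K})=O(D)$. Its vertex matrix satisfies $\|\widehat V-V\|_F=O(D)\|V_0\|$.

*Proof.* Under $U_K$, the vector $\zeta$ has the law of $s/e^\top s$. Conditioning on all coordinates except $s_i$ gives
$$\Pr(s_i+\langle E_i,s\rangle<0)\le\frac{\mathbb E|\sum_{k\ne i}E_{ik}s_k|}{1+E_{ii}}\le3\big(\|E_i\|+|\langle E_i,e\rangle|\big).$$
Thus $\operatorname{vol}(K\cap\widehat K)\ge(1-3D)\operatorname{vol}K$.

Put $a=(I+E)^{-\top}e$, so that $a-e=-\sum_ia_iE_i$. This identity gives $\|a\|_\infty\le2$, and then $\|a-e\|\le2D$ and $|\sum_i(a_i-1)|\le2D$. Hence $a>0$ and $\prod_ia_i=1+O(D)$. The nuclear norm of $E$ is at most $D$, so $\det(I+E)=1+O(D)$.

The matrix $J=\operatorname{diag}(a)(I+E)$ preserves coordinate sums. In barycentric coordinates, it maps $\widehat K$ onto $K$. Therefore $\widehat K$ is a simplex, and its volume is $\operatorname{vol}K/\det J=(1+O(D))\operatorname{vol}K$. It follows that
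$$d_{\rm TV}(U_K,U_{\widehat K})=1-\frac{\operatorname{vol}(K\cap\widehat K)}{\max\{\operatorname{vol}K,\operatorname{vol}\widehat K\}}=O(D).$$

Finally, $\|J-I\|_F\le4D$, and the columns of $J^{-1}-I$ sum to zero. Hence $\widehat V-V=V_0(J^{-1}-I)$ has the stated norm. ∎

We can now state the main result.

**Theorem 1.** There are absolute constants $\epsilon_0,C>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $N/\log^5N\ge C(d+1)^2/\epsilon$. For every simplex $K\subset\mathbb R^d$ and every adversary in Problem 1, Algorithm 1 runs in time polynomial in $N$. With probability at least $1-1/N$, it returns a simplex $\widehat K$ such that
$$d_{\rm TV}(U_K,U_{\widehat K})=O(\epsilon),$$
and, after relabeling the vertices, $\|\widehat V-V\|_F=O(\epsilon)\|V_0\|$.

*Proof.* Proposition 1 and Lemma 4 fail with total probability at most $5N^{-2}\le1/N$. Otherwise, Step 4 starts with close vectors, so $\sum_i\delta_i\le n$. By Proposition 2, it ends with $\sum_i\delta_i=O(\epsilon)$.

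At $y=n(x;1)$, we have $s=n\zeta$. By (5), the $i$th inequality in Step 5 is $\zeta_i+\langle E_i,\zeta\rangle\ge0$, where
$$E_i=a+\frac{a_0-\langle a,e\rangle}{n}\,e$$
and $a,a_0$ are as in (5). Thus $\|E_i\|\le\|a\|+|a_0|=O(\delta_i)$ and $|\langle E_i,e\rangle|=|a_0|=O(\delta_i)$. Lemma 7 applies with $D=O(\epsilon)$.

For the running time, each pass of Step 2 is an eigenvalue problem of dimension $O(n^2)$, and Step 3 is covered by Lemma 4. To solve $\mathbb Q(b)$, give weight zero to the points with $\|z_j\|>N$, none of which is clean. Then minimize, over the allowed weights, the smallest constant for which (2) holds. This is a convex problem of polynomial size with polynomially bounded coefficients. By Lemma 6-a, additive accuracy $B/2$ suffices. ∎

## 5 Implementation with an Unknown Level of Corruption

Algorithm 1 takes $\epsilon$ as an input. Running it at several levels gives a guarantee for arbitrary data distributions.

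**Corollary 1.** Let $P$ be any distribution on $\mathbb R^d$, and put ${\rm OPT}=\inf_Kd_{\rm TV}(P,U_K)$, where $K$ ranges over simplices. Given $0<\epsilon\le\epsilon_0$ and $\widetilde O(d^2/\epsilon)$ independent draws from $P$, a polynomial-time algorithm returns, with probability at least $0.9$, a simplex $\widehat K$ with
$$d_{\rm TV}(P,U_{\widehat K})=O({\rm OPT}+\epsilon).$$

*Proof.* Run Algorithm 1 at every level $\epsilon^{(k)}=2^k\epsilon\le\epsilon_0$, $k\ge0$, and let $K_k$ be the output. Estimate all pairwise total variation distances between the outputs to within $\epsilon$. This can be done by sampling, since the volumes are known. Let $C_2$ be the constant in the total variation bound of Theorem 1. Return $K_k$ for the smallest $k$ such that its estimated distance to $K_j$ is at most $(2C_2+1)\epsilon^{(j)}$ for all $j>k$.

We may assume that $4({\rm OPT}+\epsilon)\le\epsilon_0$, since otherwise any output suffices. Choose $K$ with $d_{\rm TV}(P,U_K)\le{\rm OPT}+\epsilon$. By a coupling and Chernoff's bound, with high probability the data differ from a sample of $U_K$ in at most $2({\rm OPT}+\epsilon)N$ places.

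Let $k^*$ be the first index with $\epsilon^{(k^*)}\ge2({\rm OPT}+\epsilon)$. By Theorem 1 and a union bound, $K_j$ is within $C_2\epsilon^{(j)}$ of $K$ for all $j\ge k^*$. Hence $k^*$ passes the test, and the returned index is at most $k^*$. The returned simplex is then within $(2C_2+2)\epsilon^{(k^*)}$ of $K_{k^*}$. The triangle inequality completes the proof. ∎

## 6 Concluding Remarks

We have shown that a simplex can be learned in polynomial time from $\widetilde O(d^2/\epsilon)$ points, with an error of optimal order, when an $\epsilon$-fraction of the points is adversarial.

We have not optimized the constants. The proof gives a small $\epsilon_0$ and a large exponent in Lemma 4, so a practical version would need a faster initialization. It would also be useful to remove the logarithmic factors from the sample size, and to treat other Dirichlet distributions. Their densities vanish or diverge at the facets, so Lemmas 1 and 5 would need different powers of the width.
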